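# Newton Method for ℓ₀-Regularized Optimization with Condition-Free Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Pan and Xiu proved that a Newton method for ℓ₀-regularized optimization eventually converges quadratically when the loss is strongly convex near an accumulation point. Their theorem excludes singular Hessians and does not say when the quadratic phase begins. We construct a Newton-type method that addresses both points. Its step fits an affine vector field to Euler's identity for weighted homogeneous functions and moves to the zero of that field. The method converges quadratically when strong convexity is weakened to convexity with growth of any finite order $d$, which covers all convex real-analytic losses. For convex polynomial losses of degree at most $d$, the rate holds from the first iteration on each support and involves no condition number. An $\varepsilon$-accurate $\tau$-stationary point is then found in $n^{O(d)}\log\log(1/\varepsilon)$ operations, with the scale of the data entering only under the double logarithm. This dependence on $\varepsilon$ is optimal.

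**Keywords:** ℓ₀-regularized optimization, $\tau$-stationary point, Newton method, convex polynomial, global and quadratic convergence

**Mathematical Subject Classification:** 65K05 · 90C25 · 90C26 · 90C60

## 1 Introduction

Sparse models in signal processing, statistics and machine learning are often fitted by charging a fixed price $\lambda>0$ for each nonzero coefficient:
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\|x\|_0. \tag{1.1}$$
Here $f$ is smooth and bounded below, and $\|x\|_0$ is the number of nonzero entries of $x$.

Zhou, Pan and Xiu [1] proposed the Newton method NL0R for (1.1). Their main result [1, Theorem 3.2] assumes that $f$ is strongly smooth and that a parameter $\tau$ lies below a threshold of order $1/n$. It also assumes that $f$ is strongly convex, with Lipschitz Hessian, near an accumulation point. The whole sequence then converges, and the rate is eventually quadratic. The length of the initial phase is not controlled. Even for quartics in one variable, Newton's method can take arbitrarily many steps before its quadratic phase starts (Example 4.1).

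### 1.1 Selective Literature Review

**(a) Newton-type methods for (1.1).** Zhou, Xiu, Wang and Peng [2] obtained quadratic convergence under a second-order sufficient condition on the support, allowing strongly semismooth gradients. Ye and Li [3] gave a quadratically convergent block variant of NL0R. Wu, Pan and Yang [4] proved superlinear convergence under a Hölderian error bound. Xia, Tao and Yin [5] analysed a subspace cubic Newton method under the Kurdyka–Łojasiewicz property, with an iteration bound that applies after support identification. For rates under error bounds in smooth and composite problems, see [6, 7]. The superlinear rates in these works are local and depend on a curvature or error-bound constant.

**(b) Methods for degenerate and polynomial problems.** Deflation [8] restores local quadratic convergence at isolated singular zeros of polynomial systems. Tensor methods converge superlinearly under uniform convexity [9], but each iteration has to minimize a convex polynomial model. The higher-order Newton methods of [10] solve semidefinite programs, and their local rate assumes a positive definite Hessian.

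Convex polynomials can be minimized in time polynomial in the input length and in $\log(1/\varepsilon)$ [11]. Linearly convergent methods are known for quartics [12] and for $\ell_p$ regression [13]. Real algebraic algorithms achieve a $\log\log(1/\varepsilon)$ dependence at a cost exponential in the dimension [14].

We know of no method, even for $\lambda=0$, that minimizes all convex quartics with a number of operations that is polynomial in $n$, doubly logarithmic in the relative accuracy, and independent of the coefficients. Can a Newton-type method achieve this, and do so for (1.1)?

### 1.2 Contributions

We first prove a structural result (Theorem 2.1). Order the level sets of a convex polynomial in $s$ variables by the logarithm of their height. Away from $O(s)$ exceptional levels, the polynomial satisfies a weighted Euler identity with an error that decays exponentially in the distance to those levels. The constants depend only on the degree and the dimension.

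The Euler identity is linear in its unknown parameters, so it can be fitted by least squares. The resulting step reduces to Newton's step in degree two. It minimizes any coercive convex polynomial of fixed degree to relative accuracy $\varepsilon$ in
$$O\big(s^2\log(s+1)+s\log\log(1/\varepsilon)\big)$$
steps of polynomial cost (Theorem 3.1).

Our main result, Theorem 3.3, combines this step with hard thresholding. It holds for every $\lambda>0$ and every $\tau<1/L$, where $L$ is the smoothness constant.

- Quadratic convergence holds under local convexity, growth of order $d$ and a Lipschitz $d$th derivative. The hypotheses of [1, Theorem 3.2] imply the case $d=2$. The true order of growth may differ from one direction to another.
- For convex real-analytic $f$ and large enough $d$, these conditions hold automatically at any accumulation point.
- For convex polynomials, the doubly exponential rate starts immediately on each support. This gives a global operation count with no condition number (Corollary 3.1).

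Several ingredients come from earlier work. Jacobson and Oksman [15] fitted the Euler identity with a single scalar degree. Schulz [16] showed that a convex function of finite type has a weighted homogeneous principal part at its minimizer, and Theorem 2.1 is a version that is uniform over all levels. Lemma 2.2 is an estimate of the kind used by Bruna, Nagel and Wainger [17]. The triangular frame follows Betke and Henk [18], and the count of support changes follows Lu [19]. Crossing long regular stretches between a few exceptional scales is an idea of Vavasis and Ye [20] in linear programming.

An iteration of our method costs considerably more than one of NL0R, and the constants grow quickly with $d$. The results are complexity statements in exact arithmetic, and we report no numerical experiments.

### 1.3 Organization and Notation

Section 2 recalls $\tau$-stationarity and studies the Euler equation. Section 3 presents the method and its convergence. Section 4 gives examples and a lower bound, and Section 5 concludes.

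An integer $d\ge2$ is fixed throughout. Constants in $O(\cdot)$ depend only on $d$ unless stated otherwise. The subspace of vectors supported in $T$ is $\mathbb R^T$, and $\nabla_Tf$ is the corresponding part of the gradient. We write $\mathrm{LL}(z):=\lceil\log_2\log_2\max\{z,4\}\rceil$. An *operation* is an arithmetic operation, a comparison, or the extraction of a root of order at most $d$.

There is a constant $B=B(d)\ge1$ such that every polynomial $q=\sum_\alpha q_\alpha z^\alpha$ of degree at most $d$, in any number of variables, satisfies
$$|q_\alpha|\,r^\alpha\le B\max\{|q(z)|:0\le z_i\le r_i\ \text{for all } i\}\qquad(r_i>0). \tag{1.2}$$
To see this, rescale to $r_i=1$, set to zero the variables absent from $z^\alpha$, and use the equivalence of norms on polynomials of degree at most $d$ in $d$ variables. We put $A:=3B$.

## 2 Optimality

### 2.1 $\tau$-stationary point

By [1, Lemma 2.1], a point $x$ is $\tau$-stationary for (1.1) exactly when
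$$\begin{cases}\nabla_if(x)=0\ \text{ and }\ |x_i|\ge\sqrt{2\tau\lambda},& x_i\neq0,\\ |\nabla_if(x)|\le\sqrt{2\lambda/\tau},& x_i=0.\end{cases} \tag{2.1}$$
For convex $f$, such a point is a local minimizer of $F$ [1, Theorem 2.1]. Let
$$T_\tau(x):=\{i:|x_i-\tau\nabla_if(x)|\ge\sqrt{2\tau\lambda}\}.$$
As in the halting rule of [1], we call $x$ *$\varepsilon$-accurate* if
$$\operatorname{supp}(x)\subseteq T_\tau(x)\quad\text{and}\quad\|\nabla_{T_\tau(x)}f(x)\|\le\varepsilon. \tag{2.2}$$
For $\varepsilon=0$ this implies (2.1).

### 2.2 Level sets

In the rest of this section, $\phi:\mathbb R^s\to\mathbb R$ plays the role of $f$ restricted to a support of size $s\ge1$. Write $\phi^*:=\min\phi$ and $K(h):=\{y:\phi(y)\le\phi^*+h\}$. Let $P_x$ be the Taylor polynomial of $\phi$ of degree $d$ at $x$.

**Definition 2.1.** Let $\Gamma>0$. A convex coercive function $\phi$ is *$(d,\Gamma)$-regular* if it is $C^d$ near $K(\Gamma)$ and
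$$|\phi(y)-P_x(y)|\le\frac h4\Big(\frac h\Gamma\Big)^{1/d}\qquad\text{for all }0<h\le\Gamma\text{ and }x,y\in K(h). \tag{2.3}$$
Where $\phi$ is not differentiable, $\nabla\phi$ denotes any subgradient.

A coercive convex polynomial of degree at most $d$ is $(d,\Gamma)$-regular for every $\Gamma$, since $P_x=\phi$. The next lemma gives the local examples.

**Lemma 2.1.** *Let $\phi$ be convex and $C^d$ on $\Omega=\{y:\|y-x^*\|\le R\}$, with $M$-Lipschitz $d$th derivative. Suppose that $\phi(y)\ge\phi(x^*)+\mu\|y-x^*\|^d$ on $\Omega$, where $\mu>0$. Then $\phi|_\Omega$ has a $(d,\Gamma)$-regular extension whenever $0<\Gamma<\min\{\mu R^d,\ \mu^{d+1}/(8M)^d\}$.*

**Proof.** Extend $\phi|_\Omega$ by the supremum of its tangent planes. The extension is finite and convex with unique minimizer $x^*$, so it is coercive. For $h\le\Gamma$, the convex set $K(h)$ misses $\partial\Omega$ and therefore lies within distance $(h/\mu)^{1/d}$ of $x^*$. By Taylor's theorem, the left side of (2.3) is at most $2M(h/\mu)^{1+1/d}$, which gives the claim. ∎

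From now on $\phi$ is $(d,\Gamma)$-regular. For $\Delta>0$ define the absolutely homogeneous function
$$m_{x,\Delta}(v):=\max_{1\le j\le d}\left(\frac{|\nabla^j\phi(x)[v]^j|}{j!\,\Delta}\right)^{1/j}. \tag{2.4}$$

**Lemma 2.2.** *Suppose that $\phi(x)-\phi^*\le\Delta$ and $h:=\phi(x)-\phi^*+\Delta\le\Gamma$. Then $m:=m_{x,\Delta}$ is positive away from $0$, and*
$$\{v:m(v)\le1/3\}\subseteq K(h)-x\subseteq\{v:m(v)<A\}.$$
*In particular, $x+v\in K(h)$ implies $x\pm v/(3A)\in K(h)$.*

**Proof.** Since $h\le2\Delta$, the Taylor error on $K(h)$ is at most $\Delta/2$. If $x+v\in\partial K(h)$, then $\phi(x+v)-\phi(x)=\Delta$. Hence $\sum_{j=1}^dm(v)^j\ge1/2$, which forces $m(v)>1/3$. Every ray from $x$ meets $\partial K(h)$, so positivity and the first inclusion follow.

If $x+v\in K(h)$, then $|\phi(x+\theta v)-\phi(x)|\le\Delta$ for $\theta\in[0,1]$. Thus $|P_x(x+\theta v)-\phi(x)|\le2\Delta$ on this interval, and (1.2) gives $m(v)\le2B<A$. ∎

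For the remainder of Section 2, translate so that $\phi(0)=\phi^*=0$. For $0<\theta\le1$ we have $m_{0,\theta h}\ge\theta^{-1/d}m_{0,h}$, so Lemma 2.2 yields
$$K(\theta h)\subseteq3A\,\theta^{1/d}K(h)\qquad(h\le\Gamma). \tag{2.5}$$
In particular, a regular function has growth of order $d$ at its minimizer.

We call $t=\log(\Gamma/h)\ge0$ the *depth* of the level $h$. Define
$$U(t):=-\log\operatorname{vol}K(\Gamma e^{-t}),\qquad\psi_v(t):=\log m_{0,\Gamma e^{-t}}(v),\qquad E:=s\log(6A^2s).$$
For $v\ne0$, the function $\psi_v$ is a maximum of affine functions with slopes in $\{1,\frac12,\dots,\frac1d\}$, so it is convex. The next lemma transfers this convexity to $U$.

**Lemma 2.3.**

1) *Every basis $e_1,\dots,e_s$ with determinant $\pm1$ satisfies $U(t)\le\sum_i\psi_{e_i}(t)+E$ for all $t\ge0$.*

2) *For any $t_-,t_+\ge0$, some such basis satisfies $\sum_i\psi_{e_i}(t_\pm)\le U(t_\pm)+E$ for both signs.*

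3) *The convex envelope $\bar U$ of $U$ on $[0,\infty)$ is continuous, has slopes in $[0,s]$, and satisfies $\bar U\le U\le\bar U+2E$.*

**Proof.** 1) By Lemma 2.2, the level set at depth $t$ contains the points $\pm\frac13\exp(-\psi_{e_i}(t))\,e_i$. Their convex hull has volume $(2/3)^s\exp(-\sum_i\psi_{e_i}(t))/s!$.

2) Let $K_\pm$ be the two level sets. Lemma 2.2 gives $K_\pm\subseteq3A(K_\pm\cap-K_\pm)$. By John's theorem, a symmetric convex body lies between a centred ellipsoid and its dilate by $\sqrt s$. Hence there are centred ellipsoids with
$$\mathcal E_\pm\subseteq K_\pm\subseteq3A\sqrt s\,\mathcal E_\pm.$$
Let $|\cdot|_\pm$ be their Euclidean norms, and choose a basis of determinant $\pm1$ that is orthogonal for both. Lemma 2.2 gives $\exp\psi_{e_i}(t_\pm)\le A|e_i|_\pm$. Therefore
$$\operatorname{vol}K_\pm\le\frac{(6A\sqrt s)^s}{\prod_i|e_i|_\pm}\le(6A^2\sqrt s)^s\exp\Big(-\sum_i\psi_{e_i}(t_\pm)\Big).$$

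3) Let $t=\theta t_-+(1-\theta)t_+$ with $\theta\in[0,1]$. Parts 1) and 2), with the convexity of each $\psi_{e_i}$, give
$$U(t)\le\theta U(t_-)+(1-\theta)U(t_+)+2E.$$
Taking the infimum over such representations gives $U\le\bar U+2E$. Convexity of $\phi$ implies $e^{-t}K(\Gamma)\subseteq K(\Gamma e^{-t})\subseteq K(\Gamma)$. Thus $U(0)\le\bar U(t)\le U(0)+st$, which proves the remaining claims. ∎

### 2.3 Euler Equation

Suppose that all monomials $z^\alpha$ of a polynomial $q$ satisfy $\langle w,\alpha\rangle=1$. Euler's identity then states that $\sum_iw_iz_i\,\partial_iq=q$. Allowing an unknown centre, basis and additive constant leads to the *Euler equation*
$$\mathcal R_x(\xi,\gamma):=\langle\nabla P_x,\xi\rangle-P_x+\gamma=0. \tag{2.6}$$
The unknowns are an affine vector field $\xi$ and a number $\gamma$. The residual $\mathcal R_x(\xi,\gamma)$ is a polynomial of degree at most $d$ whose coefficients depend affinely on them.

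**Theorem 2.1 (Approximate solvability).** *There is a set $\mathcal X\subset[0,\infty)$ of $O(s)$ points, containing $0$, with the following property. Let $t\ge0$, $h=\Gamma e^{-t}$, $\ell=\operatorname{dist}(t,\mathcal X)$ and $x\in K(h)$. Then some pair $(\xi,\gamma)$ satisfies*
$$\max_{K(h)}|\mathcal R_x(\xi,\gamma)|\le h\exp\Big(O(E)-\frac{3\ell}{4\,d!}\Big).$$

**Proof.** Put $\eta:=1/(8d\cdot d!)$. Let $\mathcal X$ consist of $0$ and the finite numbers among
$$\inf\{t\ge0:\bar U'_+(t)\ge i\eta\},\qquad i=1,\dots,\lfloor s/\eta\rfloor.$$
Then $\ell\le t$, and the slope of $\bar U$ varies by at most $\eta$ on $(t-\ell,t+\ell)$. Consequently
$$\bar U(t+\ell)+\bar U(t-\ell)-2\bar U(t)\le\eta\ell.$$

Take the basis of Lemma 2.3 2) for $t_\pm=t\pm\ell$, and set
$$D_i:=\psi_{e_i}(t+\ell)+\psi_{e_i}(t-\ell)-2\psi_{e_i}(t)\ge0,\qquad G:=\sum_i\psi_{e_i}(t)-U(t)\ge-E.$$
Lemma 2.3 gives $\sum_iD_i+2G\le\eta\ell+6E$. With $Z:=\eta\ell+8E$, it follows that
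$$D_i\le Z\quad\text{and}\quad G+E\le Z. \tag{2.7}$$

Rescale each $e_i$ so that $\psi_{e_i}(t)=0$, and use coordinates $y=\sum_iz_ie_i$. In these coordinates $K(h)$ has volume $e^G$ and contains $\{\|z\|_1\le1/3\}$. For $z\in K(h)$, consider the pyramid with apex $z$ over the section of this cross-polytope by the $i$th coordinate hyperplane. It lies in $K(h)$ and has volume $|z_i|(2/3)^{s-1}/s!\ge|z_i|e^{-E}$. By (2.7),
$$\|z\|_\infty\le e^Z\quad\text{on }K(h). \tag{2.8}$$

Let $w_i\in\{1,\frac12,\dots,\frac1d\}$ be the slope of an affine piece of $\psi_{e_i}$ that is active at $t$. The two numbers $\psi_{e_i}(t\pm\ell)\mp w_i\ell$ are nonnegative and add up to $D_i$. Hence $\psi_{e_i}(t\pm\ell)\le\pm w_i\ell+Z$. By Lemma 2.2 and convexity, $K(he^{\mp\ell})$ contains the box
$$0\le z_i\le e^{\mp w_i\ell-Z}/(3s),\qquad i=1,\dots,s.$$
On this box $|P_0|\le2he^{\mp\ell}$, by (2.3). Write $P_0=h\sum_\alpha a_\alpha z^\alpha$. Applying (1.2) with both signs gives
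$$|a_\alpha|\le2B(3se^Z)^d\exp\big(-\ell\,|\langle w,\alpha\rangle-1|\big). \tag{2.9}$$

Next write $P_x=h\sum_\alpha b_\alpha z^\alpha$. By (2.3) and $\ell\le t$, we have $|P_x-P_0|\le he^{-\ell/d}$ on $K(h)$. So (1.2) gives $|b_\alpha-a_\alpha|\le B(3s)^de^{-\ell/d}$. The number $\langle w,\alpha\rangle$ is an integer multiple of $1/d!$. Together with (2.9), this shows that
$$|b_\alpha|\le3B(3se^Z)^de^{-\ell/d!}\qquad\text{whenever }\langle w,\alpha\rangle\ne1.$$

Finally, take $\xi(y)=\sum_iw_iz_ie_i$ and $\gamma=0$. Then
$$\mathcal R_x(\xi,\gamma)=h\sum_\alpha(\langle w,\alpha\rangle-1)\,b_\alpha z^\alpha.$$
There are at most $(s+1)^d$ terms, and $|\langle w,\alpha\rangle-1|\le d$. By (2.8), the residual on $K(h)$ is at most $h\exp(O(E)+2dZ-\ell/d!)$ in absolute value. Since $2d\eta=1/(4\,d!)$, the proof is complete. ∎

Any good approximate solution of (2.6) locates the minimizer. No bound on the size of $\xi$ is required, which allows us to use an arbitrary least-squares solution later.

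**Theorem 2.2 (Location of the minimizer).** *Let $0<h\le\Gamma$ and $0<\delta<1/4$, and suppose that $|\phi-P_{x'}|\le\delta h$ on $K(h)$ for all $x'\in K(h)$. Let $x\in K(h)$ and $|\mathcal R_x(\xi,\gamma)|\le\delta h$ on $K(h)$. Then $\xi$ has exactly one zero $c$, and*
$$\phi(c)-\phi^*\le4\delta h,\qquad|\langle\nabla\phi(c),y-c\rangle|\le9A^2\sqrt\delta\,h\quad\text{for all }y\in K(h).$$

**Proof.** Write $K=K(h)$, and let $\hat y$ minimize $P_x$ on $K$. Then $|P_x(\hat y)|\le\delta h$, whereas $P_x\ge(1-\delta)h$ on $\partial K$. So $\hat y$ is interior and $\nabla P_x(\hat y)=0$. Evaluating the residual at $\hat y$ gives $|\gamma|\le2\delta h$.

Let $y(\theta)$ solve $y'=-\xi(y)$ with $y(0)=\hat y$. While the trajectory is in $K$,
$$\frac{d}{d\theta}P_x(y(\theta))\le-P_x(y(\theta))+3\delta h.$$
Hence $P_x\le3\delta h$ and $\phi\le4\delta h<h$ along it, so it never leaves $K$. Since $\xi$ is affine, the average $\bar y_\theta\in K$ of the trajectory over $[0,\theta]$ satisfies
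$$\xi(\bar y_\theta)=(y(0)-y(\theta))/\theta\to0\qquad(\theta\to\infty).$$
Thus $\xi$ has a zero in $K$.

At any zero $c\in K$ we have $P_x(c)\le\gamma+\delta h$, so $\phi(c)\le4\delta h<h$. The zero set of $\xi$ is therefore an affine subspace that meets the compact set $K$ but not its boundary. It must be a single point.

Let $\Lambda(y):=\langle\nabla\phi(c),y-c\rangle$. For $y\in K$, the polynomial $\pi(\theta)=P_c(c+\theta(y-c))-\phi(c)$ satisfies $-5\delta h\le\pi\le2h$ on $[0,1]$. By (1.2), its coefficients are at most $2Bh$ in absolute value. Evaluating at $\theta=\sqrt\delta<1/2$ gives
$$\Lambda(y)=\pi'(0)\ge-(5+4B)\sqrt\delta\,h\ge-3A\sqrt\delta\,h.$$
Convexity gives $\Lambda(0)\le0$, and Lemma 2.2 gives $-y/(3A)\in K$. Therefore
$$\Lambda(y)=(1+3A)\Lambda(0)-3A\,\Lambda\big(-y/(3A)\big)\le9A^2\sqrt\delta\,h.\qquad∎$$

## 3 Newton Method

### 3.1 Algorithm Design

On a fixed support, the method keeps a point $x$ and a lower estimate $\beta$ of the minimum. One step builds coordinates adapted to a level set and computes two candidates. The first guarantees a fixed reduction, which is needed near the exceptional depths. The second solves (2.6) by least squares. Put
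$$\varrho:=A(1+3A)^s,\qquad N_s:=\lceil2s(s+1)\log(49\sqrt s\,\varrho)\rceil=O(s^3).$$

> **Algorithm 1. Euler–Newton step $(x,\beta)\mapsto(x^+,\beta^+)$ for $\phi:\mathbb R^s\to\mathbb R$**
>
> Set $\Delta=\phi(x)-\beta$. If $\Delta\le0$, return $(x,\beta)$.
>
> **Step 1.** For $i=1,\dots,s$, pick $v_i\ne0$ orthogonal to $a_1,\dots,a_{i-1}$, scale it so that $m_{x,\Delta}(v_i)=1$, and set $a_i=\nabla\phi(x+Av_i)$. If the scaling is impossible or $\langle a_i,v_i\rangle\le0$, return $(x,\phi(x)-\Delta/8)$. Let $V=[v_1\cdots v_s]$.
>
> **Step 2.** Apply $N_s$ iterations of the central-cut ellipsoid method to $u\mapsto\phi(x+Vu)$ on the ball $\|u\|\le\varrho$. Let $y^1=x+Vu$, where $u$ is the best centre found in that ball.
>
> **Step 3.** With $q(u)=P_x(x+Vu)$, choose $W\in\mathbb R^{s\times s}$, $b\in\mathbb R^s$ and $\gamma\in\mathbb R$ to minimize the sum of the squared coefficients of
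> $$\langle\nabla q(u),Wu-b\rangle-q(u)+\gamma.$$
> If $W$ is nonsingular and $\|W^{-1}b\|\le\varrho$, set $y^2=x+VW^{-1}b$. Otherwise set $y^2=x$.
>
> **Step 4.** Let $x^+$ minimize $\phi$ over $\{x,y^1,y^2\}$, and set
> $$\beta^+=\max\Big\{\beta,\ \ \phi(x^+)-\frac\Delta8,\ \ \max_{y\in\{x,y^2\}}\big[\phi(y)-2\varrho\|V^\top\nabla\phi(y)\|\big]\Big\}.$$

The ellipsoid method starts from the ball. At a centre outside the ball it cuts with the radial direction. Otherwise it cuts with the gradient, and it stops if the gradient vanishes. Each iteration takes $O(s^2)$ operations and multiplies the volume by at most $e^{-1/(2s+2)}$ [21, Chapter 3]. For $s=1$ it is bisection.

Thus Algorithm 1 uses one Taylor expansion of order $d$, $O(s^3)$ values and gradients, and $(s+1)^{O(d)}$ further operations.

**Remark 3.1.** If $d=2$ and $\nabla^2\phi(x)\succ0$, then $\xi(y)=(y-y^{\rm N})/2$ solves (2.6) exactly, where $y^{\rm N}$ is the Newton point and $\gamma=P_x(y^{\rm N})$. Theorem 2.2, applied to $P_x$ with $\delta\downarrow0$, shows that $x+VW^{-1}b=y^{\rm N}$. So Step 3 generalizes Newton's step.

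The outer method alternates hard thresholding with $J_s$ Euler–Newton steps. The integer $J_s=O(s^2\log(s+1))$ is fixed after Theorem 3.1. An extra test uses directions along which $f$ is constant to remove a coordinate.

> **Algorithm 2. Euler–Newton method for (1.1)**
>
> Choose $\tau>0$, $x^0\in\mathbb R^n$ and $\underline f\in\mathbb R$. Set $T_0=\operatorname{supp}(x^0)$ and $\beta=\underline f$. For $k=0,1,\dots$:
>
> **Step 1.** Let $g^k=\nabla f(x^k)$ and $T=T_\tau(x^k)$. Let $p^k$ equal $x^k-\tau g^k$ on $T$ and $0$ elsewhere. If $T\ne T_k$, set $(x^{k+1},T_{k+1},\beta)=(p^k,T,\underline f)$ and start the next iteration.
>
> **Step 2.** For $i=1,\dots,|T|$, pick a nonzero $v_i\in\mathbb R^T$ orthogonal to $a_1,\dots,a_{i-1}$, and set $a_i=\nabla_Tf(p^k+v_i)-\nabla_Tf(p^k)$. At the first $i$ with $\langle a_i,v_i\rangle=0$, if there is one, end this loop, choose $j$ with $(v_i)_j\ne0$, and form $p'=p^k-\big(p^k_j/(v_i)_j\big)v_i$. If $f(p')\le f(p^k)$, set $(x^{k+1},T_{k+1},\beta)=(p',T\setminus\{j\},\underline f)$ and start the next iteration.
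>
> **Step 3.** If $\beta\ge f(p^k)$, reset $\beta=f(p^k)-\|g^k_T\|$. Apply Algorithm 1 to $\phi=f|_{\mathbb R^T}$ a total of $J_{|T|}$ times, starting from $(p^k,\beta)$. Call the result $(x^{k+1},\beta)$, and set $T_{k+1}=T$. If $T=\emptyset$, simply take $x^{k+1}=0$.

An iteration is *refining* if it reaches Step 3, and *changing* otherwise. We always have $\operatorname{supp}(x^k)\subseteq T_k$.

### 3.2 Convergence on a fixed support

Let $\phi$ be $(d,\Gamma)$-regular. Call $(x,\beta)$ *admissible* if $\beta\le\phi^*$ and $\Delta=\phi(x)-\beta\le\Gamma/2$. Its level and depth are
$$h=\phi(x)-\phi^*+\Delta\in[\Delta,2\Delta],\qquad t=\log(\Gamma/h).$$
If $\Delta=0$, then $x$ is the minimizer and we put $t=\infty$. Let $c_0:=1/(5\,d!)$.

**Lemma 3.1 (Progress of one step).** *There is a number $\ell_0=O(E)$, depending only on $d$ and $s$, with the following property. Algorithm 1 maps an admissible pair of finite depth $t$ to an admissible pair of depth $t^+\ge t+1$, and it does not return in Step 1. If $\ell:=\operatorname{dist}(t,\mathcal X)\ge\ell_0$, then also $t^+\ge t+c_0\ell$.*

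**Proof.** Write $K=K(h)$. By Lemma 2.2, each scaling in Step 1 is possible, $x\pm v_i/3\in K$, and $x+Av_i\notin K$. Convexity gives
$$\langle a_i,v\rangle<A\langle a_i,v_i\rangle\qquad\text{for all }v\in K-x.$$
Taking $v=0$ shows that $\langle a_i,v_i\rangle>0$.

Normalize so that $\langle a_i,v_i\rangle=1$. The matrix $(\langle a_i,v_j\rangle)$ is lower triangular with unit diagonal, and its entries are at most $3A$ in absolute value. In particular $V$ is invertible. The last claim of Lemma 2.2 gives $|\langle a_i,v\rangle|\le3A^2$ on $K-x$. Hence $x+Vu\in K$ implies $|u_i|\le3A^2+3A\sum_{j<i}|u_j|$. By induction on $i$, in the coordinates $u$,
$$\{\|u\|_1\le1/3\}\subseteq K\subseteq\{\|u\|_1\le\varrho\}. \tag{3.1}$$

Let $K'$ be $K$ shrunk by the factor $1/16$ about the minimizer. On $K'$ we have $\phi-\phi^*\le h/16\le\Delta/8$. By (3.1), $K'$ contains a ball of radius $1/(48\sqrt s)$. Unless the ellipsoid method stops at the minimizer, its last ellipsoid has smaller volume than $K'$, so some point of $K'$ has been cut off. Radial cuts preserve the initial ball, so this was a gradient cut. By convexity, $\phi(y^1)\le\phi^*+\Delta/8$.

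It follows that the second entry in the definition of $\beta^+$ is at most $\phi^*$. So is the third, by convexity and (3.1). The new pair is therefore admissible, with $\Delta^+\le\Delta/8$ and $h^+\le h/4$. This gives $t^+\ge t+1$.

By (1.2) and (3.1), the Euclidean norm of the coefficients in $u$ and the maximum norm on $K$ agree up to a factor $e^{O(s)}$ on polynomials of degree at most $d$. By Theorem 2.1, the field $\xi=V(Wu-b)$ from Step 3 therefore satisfies
$$\max_K|\mathcal R_x(\xi,\gamma)|\le h\exp\Big(O(E)-\frac{3\ell}{4\,d!}\Big).$$

Put $\delta=\exp(-\ell/(2\,d!))$, and take $\ell_0$ to be a large multiple of $E$. For $\ell\ge\ell_0$, the residual is at most $\delta h$, and $\delta<1/4$. The Taylor errors on $K$ are also at most $\delta h$, by (2.3) and $\ell\le t$. By Theorem 2.2 and (3.1), the test in Step 3 is passed and $y^2$ is the zero of $\xi$. Applying the gradient bound of Theorem 2.2 at the points $x\pm v_i/3$ gives
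$$h^+\le2\Delta^+\le4\varrho\|V^\top\nabla\phi(y^2)\|\le108A^2\varrho\sqrt{s\delta}\;h.$$
Since $\log\varrho=O(s)$, the right side is at most $he^{-c_0\ell}$ once the multiple is large enough. ∎

**Theorem 3.1 (Condition-free rate).** *Let $\phi$ be $(d,\Gamma)$-regular. Apply Algorithm 1 repeatedly, starting from an admissible pair with $\Delta=\Delta_0$. Between steps, the point may be replaced by any point with no larger value.*

1) *For $0<\varepsilon\le1/4$, we have $\phi(x)-\phi^*\le\Delta\le\varepsilon\Delta_0$ after at most*
$$C_d\big(s^2\log(s+1)+s\log_2\log_2(1/\varepsilon)\big)$$
*steps, where $C_d$ depends only on $d$.*

2) *There is a finite $t_\phi$ such that every step from a depth $t\ge t_\phi$ satisfies $t^+\ge(1+c_0/2)\,t$.*

**Proof.** 1) Let $t_i$ be the depth before step $i$, starting at $i=0$. If $\Delta>\varepsilon\Delta_0$ at that time, then $t_i\in[t_0,t_0+H)$, where $H=\log(2/\varepsilon)$. We count these indices according to $\operatorname{dist}(t_i,\mathcal X)$, and we may assume $c_0\ell_0\ge1$.

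Depths increase by at least one. So at most $|\mathcal X|(2\ell_0+1)=O(s^2\log(s+1))$ indices have distance below $\ell_0$.

Fix an integer $\nu\ge0$. Depths with distance in $[2^\nu\ell_0,2^{\nu+1}\ell_0)$ lie in $|\mathcal X|$ intervals of length $2^{\nu+2}\ell_0$. Each is followed by an increase of at least $c_02^\nu\ell_0$. There are therefore at most $|\mathcal X|(4/c_0+1)=O(s)$ of them.

At most $1+\log_2H$ values of $\nu$ satisfy $c_02^\nu\ell_0<H$. All other values together contribute at most one index, because the next depth leaves $[t_0,t_0+H)$. Adding the counts proves 1).

2) Take $t_\phi=2\max\{\ell_0,\max\mathcal X\}$. For $t\ge t_\phi$ we have $\operatorname{dist}(t,\mathcal X)\ge t/2\ge\ell_0$, and Lemma 3.1 applies. ∎

For a coercive convex polynomial of degree at most $d$, the level $\Gamma$ is arbitrary. Part 1) then applies from every starting point and every lower bound $\beta$.

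We now fix $J_s$ as the least integer satisfying
$$J_s\ge3C_d\,s^2\log(s+1)\qquad\text{and}\qquad(1+c_0/2)^{J_s-1}\ge3d. \tag{3.2}$$
By part 1), $jJ_s$ steps give $\Delta\le2^{-2^j}\Delta_0$ for every $j\ge1$.

### 3.3 Global and quadratic convergence

**Assumption 3.1.** The function $f$ is $C^d$ and bounded below. For some $L>0$, we have $\nabla^2f\preceq LI$ on $\{x:f(x)\le F(x^0)+\lambda\}$, and $0<\tau<1/L$.

The Hessian bound follows from the strong smoothness assumed in [1]. Put
$$\sigma:=\frac{1-\tau L}2,\qquad\Phi_k:=f(x^k)+\lambda|T_k|,\qquad N:=\frac{F(x^0)-\inf f}{\sigma\lambda}.$$

**Lemma 3.2 (Descent property).** *Under Assumption 3.1, a changing iteration satisfies $\Phi_{k+1}\le\Phi_k-\sigma\lambda$. A refining iteration satisfies*
$$f(x^{k+1})\le f(p^k)\le f(x^k)-\frac\tau2\|g^k_{T_k}\|^2. \tag{3.3}$$

**Proof.** Assume inductively that $\Phi_k\le\Phi_0=F(x^0)$. Drop the superscripts, write $T=T_\tau(x)$, and set
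$$\omega_i:=g_i(p_i-x_i)+\frac L2(p_i-x_i)^2+\lambda\big(\mathbf 1_{T}(i)-\mathbf 1_{T_k}(i)\big).$$
Outside $T\cup T_k$ we have $\omega_i=0$. There are three other cases.

- If $i\in T\cap T_k$, then $\omega_i=-\tau(1-\tau L/2)g_i^2\le-\tau g_i^2/2$.
- If $i\in T\setminus T_k$, then $x_i=0$ and $\tau g_i^2\ge2\lambda$. Hence $\omega_i\le-(1-\tau L)\lambda$.
- If $i\in T_k\setminus T$, then $z:=x_i-\tau g_i$ satisfies $z^2<2\tau\lambda$. Hence
$$\omega_i=\frac{zx_i-(1-\tau L/2)x_i^2}{\tau}-\lambda\le\frac{z^2}{2\tau(2-\tau L)}-\lambda\le-\sigma\lambda.$$

In particular $\sum_i\omega_i\le0$. Let $\theta\in[0,1]$. As long as the segment from $x$ to $x+\theta(p-x)$ lies in the set of Assumption 3.1, Taylor's theorem gives
$$f(x+\theta(p-x))\le f(x)+\theta\lambda|T_k|\le F(x^0).$$
By continuity, the whole segment from $x$ to $p$ lies in that set. Therefore $f(p)+\lambda|T|\le\Phi_k+\sum_i\omega_i$. A successful Step 2 gains at least a further $\lambda$, and Step 3 does not increase $f$. ∎

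**Lemma 3.3 (Removal of flat directions).** *Let $f$ be convex, real analytic and bounded below. Let $\mathcal L$ be the subspace of directions along which $f$ is invariant.*

1) *If $f$ is affine on a segment with direction $v\neq0$, then $v\in\mathcal L$.*

2) *Step 2 of Algorithm 2 removes an index if and only if $\mathcal L\cap\mathbb R^T\ne\{0\}$. The removal does not change $\inf_{\mathbb R^T}f$.*

3) *If $f$ is a polynomial, it is coercive on every subspace that meets $\mathcal L$ only in $0$.*

**Proof.** 1) By analyticity, $f$ is affine on the whole line, and hence constant there because it is bounded below. A finite convex function that is constant on one line is constant on each parallel line.

2) If $\langle a_i,v_i\rangle=0$, then $f$ is affine on $[p^k,p^k+v_i]$. So $v_i\in\mathcal L$ and $f(p')=f(p^k)$. Every point of $\mathbb R^T$ can be moved along $v_i$ into $\mathbb R^{T\setminus\{j\}}$, so the infimum is unchanged. If no such $i$ exists, then $(\langle a_i,v_j\rangle)$ is triangular with nonzero diagonal, and the $a_i$ span $\mathbb R^T$. They are orthogonal to $\mathcal L\cap\mathbb R^T$, so this subspace is zero.

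3) An unbounded level set in the subspace contains a ray. The polynomial is bounded on that ray, hence constant, and 1) applies. ∎

By part 3), the level sets of a convex polynomial that is bounded below are compact modulo $\mathcal L$. A finite constant $L$ as in Assumption 3.1 therefore always exists for such a loss.

**Theorem 3.2 (Identification of the support).** *Under Assumption 3.1, at most $N$ iterations are changing. Hence $T_k$ is eventually a fixed set $T_\infty$, and $g^k_{T_\infty}\to0$. Every accumulation point is $\tau$-stationary with support $T_\infty$.*

**Proof.** The first claims follow by summing the inequalities of Lemma 3.2. For large $k$ we have $\operatorname{supp}(x^k)\subseteq T_\infty=T_\tau(x^k)$. Passing to the limit in the inequalities defining $T_\tau(x^k)$ gives (2.1), with support $T_\infty$. ∎

**Theorem 3.3 (Global and quadratic convergence).** *Let Assumption 3.1 hold, and let $\{x^k\}$ be generated by Algorithm 2.*

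1) *Let $x^*$ be an accumulation point, and let $\phi$ be the restriction of $f$ to $\mathbb R^{\operatorname{supp}(x^*)}$. Suppose that, for some $\mu>0$,*
$$\phi(y)\ge\phi(x^*)+\mu\|y-x^*\|^d\quad\text{near }x^*. \tag{3.4}$$
*Then the whole sequence converges to $x^*$. If $\phi$ is also convex with Lipschitz $d$th derivative near $x^*$, then for every $C>0$ and all sufficiently large $k$,*
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2. \tag{3.5}$$

2) *If $f$ is convex and real analytic, there is $d_0$, depending only on $f$, such that for $d\ge d_0$ all hypotheses of 1) hold at any accumulation point.*

3) *Let $f$ be a convex polynomial of degree at most $d$, let $\underline f\le\inf f$, and put $\Delta_0:=F(x^0)-\underline f$. Then the sequence converges to a $\tau$-stationary local minimizer of $F$, and (3.5) holds. Whenever $x^k$ is produced by $j\ge1$ consecutive refining iterations,*
$$f(x^k)-\min_{\mathbb R^{T_k}}f\le2^{-2^j}\Delta_0. \tag{3.6}$$
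*For every $\varepsilon>0$, the total number of iterates that are not $\varepsilon$-accurate is at most*
$$N+(N+1)\,\mathrm{LL}\Big(\frac{2\Delta_0}{\tau\varepsilon^2}\Big). \tag{3.7}$$

**Proof.** 1) In this part, implied constants may depend on the problem and on $x^*$. Discard the iterations up to the last changing one, and work in $\mathbb R^T$ with $T=T_\infty$. The case $T=\emptyset$ is trivial. By (3.3), both $f(x^k)$ and $f(p^k)$ tend to $\phi(x^*)$.

Let $\widehat\Delta_k\ge0$ be the value of $f(p^k)-\beta$ after the possible reset in Step 3. For any function, Algorithm 1 replaces a positive $\Delta$ by at most $\Delta/8$. Hence
$$\widehat\Delta_{k+1}\le\max\{\widehat\Delta_k/8,\ \|g^{k+1}_T\|\},$$
and so $\widehat\Delta_k\to0$.

*Convergence.* By (3.4), there is no unit vector $v$ for which all of $\nabla^j\phi(x^*)[v]^j$, $1\le j\le d$, vanish. By compactness, their largest absolute value is bounded away from zero, uniformly in $v$ and in base points near $x^*$. For $x$ near $x^*$ and small $\Delta$, the equation $m_{x,\Delta}(v)=1$ thus implies $\|v\|=O(\Delta^{1/d})$. All points at which Algorithm 1 evaluates $\phi$ or its derivatives lie within $O(\Delta^{1/d})$ of $x$.

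Fix a closed ball $\Omega$ about $x^*$ on which the hypotheses hold. Since $p^k-x^k\to0$ and $\widehat\Delta_k\to0$, there is a smaller concentric ball $\Omega'$ with the following property. If $k$ is large and $x^k\in\Omega'$, then all of Step 3 takes place inside $\Omega$. In that case (3.4) gives
$$\mu\|x^{k+1}-x^*\|^d\le f(x^{k+1})-\phi(x^*). \tag{3.8}$$
The right side tends to zero, so $x^{k+1}\in\Omega'$ for large $k$. The sequence enters $\Omega'$ at arbitrarily late times. It therefore stays there and converges to $x^*$.

*Admissibility.* Now assume the additional hypotheses. For large $k$, Step 3 is unchanged if $\phi$ is replaced by its regular extension from Lemma 2.1, whose minimum is $\phi^*=\phi(x^*)$. Moreover, $\widehat\Delta_k\le\Gamma/2$ and
$$f(p^k)-\phi^*\le f(x^k)-\phi^*\le\|g^k_T\|\,\|x^k-x^*\|\le\|g^k_T\|.$$
So every late reset produces an admissible pair.

Between resets, $\beta$ does not decrease. If $\beta>\phi^*$ at some time, then $f(p^k)\to\phi^*$ forces a later reset. Thus admissible pairs occur arbitrarily late. By Lemma 3.1, all pairs are admissible from some iteration on.

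*Rate.* Take $k$ large. If $\widehat\Delta_k=0$, then $x^{k+1}=x^*$. Otherwise, let $h_i$ be the level after $i$ calls of Algorithm 1 in iteration $k$. The choice $y=x$ in its Step 4 gives
$$h_1\le4\varrho\|V^\top\nabla\phi(p^k)\|=O(\|x^k-x^*\|),$$
because $V$ is bounded, $\nabla\phi$ is locally Lipschitz and $\nabla\phi(x^*)=0$. By Theorem 3.1 2) and (3.2), the final level is at most $\Gamma(h_1/\Gamma)^{3d}$. With (3.8), this gives $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^3)$, which implies (3.5).

2) An accumulation point minimizes $f$ on $\mathbb R^{T_\infty}$, by Theorem 3.2 and convexity. Lemma 3.3 gives $\mathcal L\cap\mathbb R^{T_\infty}=\{0\}$, so this minimizer is unique. By Łojasiewicz's inequality, a nonnegative real-analytic function with an isolated zero dominates, near that zero, a positive multiple of a power of the distance to it. This gives (3.4) for all sufficiently large $d$. Only finitely many supports exist, so one $d_0$ serves for all of them.

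3) By Lemma 3.3, $f$ is coercive on $\mathbb R^{T_k}$ in every refining iteration. The sequence is therefore bounded. The restriction to $\mathbb R^{T_\infty}$ is $(d,\Gamma)$-regular for every $\Gamma$, and (2.5) gives (3.4). Hence 1) applies. The limit is a local minimizer of $F$ by Theorem 3.2 and [1, Theorem 2.1].

Each maximal run of refining iterations starts with $\beta=\underline f$ and $f(p^k)-\beta\le\Delta_0$. This pair is admissible for any $\Gamma>2\Delta_0$. A reset can occur only if $p^k$ is already the restricted minimizer, after which (3.6) is trivial. Otherwise (3.6) follows from Theorem 3.1 1) and (3.2).

Consider a refining iteration $k$ preceded by $j\ge1$ others in its run. We have $\operatorname{supp}(x^k)\subseteq T_k=T_\tau(x^k)$. By (3.3) and (3.6),
$$\frac\tau2\|g^k_{T_k}\|^2\le2^{-2^j}\Delta_0.$$
So $x^k$ satisfies (2.2) whenever $j\ge\mathrm{LL}(2\Delta_0/(\tau\varepsilon^2))$. There are at most $N$ changing iterations and at most $N+1$ runs, which gives (3.7). ∎

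The order of convergence per iteration depends on how steps are grouped. The essential point in Theorem 3.3 is that the work per iteration is bounded by a polynomial in the dimension, independently of $k$ and of the conditioning. A warm start also bounds $N$.

**Corollary 3.1.** *Let $f$ be a convex polynomial of degree at most $d$, given by its coefficients and a lower bound $\underline f$. Suppose that $\nabla^2f\preceq LI$ on $\{f\le\inf f+(n+2)\lambda\}$, and let $0<\tau\le1/(2L)$. Then an $\varepsilon$-accurate point can be computed with*
$$(n+1)^{O(d)}\left[\mathrm{LL}\Big(\frac{f(0)-\underline f}{\lambda}\Big)+\mathrm{LL}\Big(\frac{2(n+1)\lambda}{\tau\varepsilon^2}\Big)\right]$$
*operations, up to a factor depending only on $d$.*

**Proof.** Start at $0$ with $T=\{1,\dots,n\}$, and repeat Step 2 of Algorithm 2 until it removes nothing. By Lemma 3.3, $f$ is then coercive on $\mathbb R^T$, and its minimum there is $\inf f$. By Theorem 3.1, repeated calls of Algorithm 1 find $x^0$ with $f(x^0)\le\inf f+\lambda$, within the first term of the bound.

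Now run Algorithm 2 from $x^0$ with the lower bound $f(x^0)-\lambda$. Then $\Delta_0\le(n+1)\lambda$ and $N\le4(n+1)$. Each iteration costs $(n+1)^{O(d)}$ operations, so (3.7) completes the proof. ∎

## 4 Examples and Sharpness

**Example 4.1 (Classical Newton steps have no uniform bound).** Let $n=1$ and $f(x)=(x-1)^4+\kappa(x-1)^2$, with $0\le\kappa\le1$. A Newton step of length in $(0,1]$ changes an error $e=x-1>0$ into
$$e^+\ge\frac{8e^3}{12e^2+2\kappa}\ge\frac e2\qquad\text{whenever }e^2\ge\kappa/2.$$
From $x^0=2$, such steps need $\Omega(\log\min\{1/\kappa,1/\varepsilon\})$ iterations to reach $|f'|\le\varepsilon$. For fixed $\lambda$ and admissible $\tau$, the bound (3.7) is $O(\log\log(1/\varepsilon))$ uniformly in $\kappa$, including $\kappa=0$.

**Example 4.2 (Mixed powers).** Corollary 3.1 applies with $d=6$ and $\underline f=0$ to
$$f(x)=\|Q_1x-y_1\|_2^2+\|Q_2x-y_2\|_4^4+\|Q_3x-y_3\|_6^6.$$
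The matrices may be rank deficient or arbitrarily ill-conditioned. The orders $2$, $4$ and $6$ may all occur at the same minimizer, in directions that are not known in advance.

Finally, a standard height argument shows that the double logarithm cannot be improved.

**Proposition 4.1.** *Let $n=1$, $f(x)=x^6/6+10x^2+16x$ and $0<\lambda\le128\tau$. Any algorithm that starts from a fixed finite set of rational numbers needs $\Omega(\log\log(1/\varepsilon))$ operations to produce an $\varepsilon$-accurate point.*

**Proof.** Since $T_\tau(0)=\{1\}$, condition (2.2) forces $|f'(x)|\le\varepsilon$. Hence $|x-x^*|\le\varepsilon/20$, where $x^*$ is the real root of $x^5+20x+16$. This quintic is a standard example with Galois group $A_5$, so $x^*$ is not expressible by radicals. In particular, $x\ne x^*$.

We use two facts about the absolute logarithmic Weil height $\mathrm h$ [22, §1.5]. First, an arithmetic operation on $\zeta,\zeta'$ gives height at most $\mathrm h(\zeta)+\mathrm h(\zeta')+\log2$, and root extraction does not increase height. Second, a nonzero algebraic number $\zeta$ of degree at most $D$ satisfies $|\zeta|\ge e^{-D\,\mathrm h(\zeta)}$.

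After $r$ operations, $x-x^*$ has degree at most $5d^r$ and height at most $C2^r$, where $C$ depends only on the starting numbers. Thus $\varepsilon/20\ge\exp(-5C(2d)^r)$, which proves the claim. ∎

## 5 Conclusion

Fitting an Euler identity in place of a quadratic model extends the quadratic convergence theorem of [1] from local strong convexity to local convexity with growth of any finite order. For convex polynomial losses, it also turns the asymptotic rate into a global bound that is polynomial in the dimension, free of condition numbers, and optimal in its dependence on the accuracy.

The order $d$ is an input to the method, and for general analytic losses the rate of Algorithm 2 remains asymptotic. We have not optimized the dependence on $n$ and $d$, and behaviour in finite precision is left open.

## References

[1] S. Zhou, L. Pan, N. Xiu. Newton method for ℓ₀-regularized optimization. arXiv:2004.05132.

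[2] S. Zhou, X. Xiu, Y. Wang, D. Peng. Revisiting $L_q$ ($0\le q<1$) norm regularized optimization. arXiv:2306.14394.

[3] Y. Ye, Q. Li. Modified block Newton algorithm for ℓ₀-regularized optimization. arXiv:2507.03566.

[4] Y. Wu, S. Pan, X. Yang. An inexact projected regularized Newton method for fused zero-norms regularization problems. arXiv:2312.15718.

[5] Z. Xia, M. Tao, G. Yin. KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940.

[6] M.-C. Yue, Z. Zhou, A. M.-C. So. On the quadratic convergence of the cubic regularization method under a local error bound condition. arXiv:1801.09387.

[7] C.-P. Lee, S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

[8] A. Leykin, J. Verschelde, A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* 359, 2006.

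[9] N. Doikov, Y. Nesterov. Local convergence of tensor methods. *Math. Program.* 193, 2022.

[10] A. A. Ahmadi, A. Chaudhry, J. Zhang. Higher-order Newton methods with polynomial work per iteration. *Adv. Math.* 452, 2024.

[11] L. Slot, D. Steurer, M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. Preprint, 2025.

[12] Y. Nesterov. Quartic regularity. Preprint, 2022.

[13] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[14] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.* 21, 1992.

[15] D. H. Jacobson, W. Oksman. An algorithm that minimizes homogeneous functions of $N$ variables in $N+2$ iterations and rapidly minimizes general functions. *J. Math. Anal. Appl.* 38, 1972.

[16] H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.* 40, 1991.

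[17] J. Bruna, A. Nagel, S. Wainger. Convex hypersurfaces and Fourier transforms. *Ann. of Math.* 127, 1988.

[18] U. Betke, M. Henk. Approximating the volume of convex bodies. *Discrete Comput. Geom.* 10, 1993.

[19] Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.* 147, 2014.

[20] S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74, 1996.

[21] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] E. Bombieri, W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
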